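# A Sequential Decision-Estimation Coefficient for Adversarial Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Rakhlin, Sekhari and Sridharan (2022) bound the regret of adversarial decision making from above by the Decision-Estimation Coefficient (DEC) of the convex hull of the model class, and from below by a localized version of it. They ask whether the upper bound can be localized too. Later work matches the two sides, up to logarithms, under a growth condition on the DEC. We show that without such a condition each side can be off by a power of the horizon $T$, and that the localized upper bound is false. We then close the gap. We introduce the *sequential DEC*, in which the reference model changes over time and all rounds share one information budget. For every class and horizon, it determines the minimax regret up to a factor $\log|\Pi|\cdot\mathrm{polylog}(T)$ and an additive term of order $\sqrt T$, where $\Pi$ is the decision space. No growth, localization or tail condition is required. Convexification alone does not account for the cost of an adversary: a class with $O(T)$ decisions can have adversarial regret $\Omega(T^{3/4})$ while its convex hull has stochastic regret $\tilde O(\sqrt T)$.

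## 1 Introduction

A learner whose environment may change from round to round needs to know how much it can still gain from a structured model of that environment. A complexity measure answers this question when it gives both an algorithm and a matching impossibility result for an arbitrary model class.

Foster et al. (2022) developed such a theory around the DEC of Foster et al. (2021). An adversary can imitate any fixed mixture of models, so lower bounds for the stochastic problem over the convex hull carry over. Conversely, the DEC of the convex hull controls the regret of an Exploration-by-Optimization algorithm. The two directions use different versions of the coefficient. This is enough to decide whether regret is polynomially sublinear, but it leaves the rate open. The sharper constrained DEC (Foster et al., 2023) gives the rate under a growth condition (Chen et al., 2024; Chen and Rakhlin, 2025).

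**Contributions.** We ask *which quantity determines the adversarial minimax regret when no growth condition is imposed*, and prove the following.

1. An algorithm has regret bounded by the sequential DEC with high probability against adaptive adversaries.
2. The sequential DEC lower bounds the worst-case expected regret of every algorithm.
3. Each of these bounds is at least as strong as its predecessors, up to logarithmic factors and $\sqrt T$ terms. Each is stronger by a factor of about $T^{1/4}$ on an explicit class.

### 1.1 Problem Setting

We use the adversarial Decision Making with Structured Observations framework of Foster et al. (2022). A *model* $M$ assigns to each decision $\pi\in\Pi$ a distribution $M(\pi)$ over outcomes $z=(r,o)\in\mathcal Z$, consisting of a reward and an observation. The learner knows a class $\mathcal M$. In each round $t=1,\dots,T$, where $T\ge2$:

1. Using past decisions and outcomes, the learner chooses $p_t\in\Delta(\Pi)$ and the adversary chooses $M_t\in\mathcal M$. Both may use private randomness.
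2. The learner draws $\pi_t\sim p_t$ and observes $z_t\sim M_t(\pi_t)$.

Let $f^M(\pi)$ be the mean reward, $\pi_M$ a maximizer, $f^M_\star=f^M(\pi_M)$, and $g^M=f^M_\star-f^M$. For a nonnegative vector $p$ indexed by $\Pi$, write $f^M(p)=\sum_\pi p(\pi)f^M(\pi)$, and likewise $g^M(p)$. Regret and minimax regret are

$$
\mathbf{Reg}=\max_{\pi^\star\in\Pi}\sum_{t=1}^T\big[f^{M_t}(\pi^\star)-f^{M_t}(p_t)\big],\qquad
\mathfrak M(\mathcal M,T)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\mathbb E[\mathbf{Reg}].
$$

Throughout, $\mathcal C=\mathrm{co}(\mathcal M)$ is the set of finite mixtures of models. We write $D^2_{\mathsf H}(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and

$$
H_p(M,\bar M)=\sum_\pi p(\pi)\,D^2_{\mathsf H}\big(M(\pi),\bar M(\pi)\big).
$$

### 1.2 Overview of Results

Earlier bounds use the following quantities, all applied to $\mathcal C$:

$$
\mathsf{dec}_\gamma=\sup_{\bar M\in\mathcal C}\inf_{p\in\Delta(\Pi)}\sup_{M\in\mathcal C}\big\{g^M(p)-\gamma H_p(M,\bar M)\big\},\qquad
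\mathsf{odec}_\varepsilon=\inf_{\gamma>0}\{\mathsf{dec}_\gamma+\gamma\varepsilon^2\},
$$

$$
\mathsf{cdec}_\varepsilon=\sup_{\bar M\in\mathcal C}\inf_{p\in\Delta(\Pi)}\sup_{M\in\mathcal C}\big\{g^M(p):H_p(M,\bar M)\le\varepsilon^2\big\}.
$$

The localized coefficient $\mathsf{dec}_{\gamma,\alpha}$ restricts the inner supremum in $\mathsf{dec}_\gamma$ to models with $f^M_\star\le f^{\bar M}_\star+\alpha$.

The upper bound of Foster et al. (2022) is $O(T\cdot\mathsf{odec}_\varepsilon)$ with $\varepsilon^2=\log(|\Pi|/\delta)/T$. Their lower bound, for algorithms with controlled tails, is roughly $T\sup_{\gamma\ge\sqrt T}\mathsf{dec}_{\gamma,\gamma/T}$. Later lower bounds are roughly $T\cdot\mathsf{cdec}_{1/\sqrt T}$.

We replace the single reference model $\bar M$ by a sequence revealed one element at a time.

**Definition 1.1 (Sequential DEC).** A *response rule* of length $n$ is a list of maps $\phi_s:\mathcal C^s\to\Delta(\Pi)$, $s\le n$. Given references $\bar M_{1:n}$, it produces $p_s=\phi_s(\bar M_{1:s})$. An *alternative* $(\pi^\star,M_{1:n})\in\Pi\times\mathcal C^n$ is *$\varepsilon$-feasible* if

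$$
\frac1n\sum_{s=1}^nH_{p_s}(M_s,\bar M_s)\le\varepsilon^2 .
$$

Let $\mathsf{val}_\varepsilon(\phi,\bar M_{1:n})$ be the supremum of $\frac1n\sum_s[f^{M_s}(\pi^\star)-f^{M_s}(p_s)]$ over $\varepsilon$-feasible alternatives, and set

$$
\mathsf{sdec}^n_\varepsilon=\inf_\phi\sup_{\bar M_{1:n}\in\mathcal C^n}\mathsf{val}_\varepsilon(\phi,\bar M_{1:n}),\qquad
\mathsf{sdec}_\varepsilon=\sup_{n\ge1}\mathsf{sdec}^n_\varepsilon .
$$

This is the value of a deterministic game with no samples and nothing to estimate. It does not involve $T$, and its one-step case is $\mathsf{sdec}^1_\varepsilon=\mathsf{cdec}_\varepsilon$.

**Theorem (informal).** *For every class and horizon, up to factors polylogarithmic in $T$ and additive terms of order $\sqrt{T\log|\Pi|}$,*

$$
T\cdot\mathsf{sdec}_{\sqrt{1/T}}\ \lesssim\ \mathfrak M(\mathcal M,T)\ \lesssim\ T\cdot\mathsf{sdec}_{\sqrt{\log|\Pi|/T}},
$$

*and the two sides are within a factor $O(\log|\Pi|)$. The left inequality is false for $\mathsf{odec}$, and the right inequality is false for $\mathsf{cdec}$.*

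**Our techniques.** The algorithm runs Exploration-by-Optimization over pairs $(\pi^\star,\gamma)$ while feeding randomly drawn references to a response rule. This lets the analysis choose $\gamma$ in hindsight, separately for each comparator.

The lower bound turns an arbitrary algorithm into a response rule. The obstacle is that adversarial regret can be very negative midway through the game, so a rare early detection of an alternative can cancel a likely loss. We remove such dips by running the algorithm on a multiscale random subsequence of the rounds.

### 1.3 Organization

Section 2 states the main results. Section 3 relates the sequential DEC to earlier coefficients, and Section 4 separates it from them. Sections 5 and 6 discuss related work and open questions. Proofs are in the appendices.

**Additional notation.** Let $J=\lceil\log_2T\rceil+1$. The symbols $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $T$. We repeatedly use that $H_p$ is jointly convex in the two models and that $D_{\mathsf{TV}}\le D_{\mathsf H}$.

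## 2 Main Results

We give the upper bound first, then the lower bound, and then the characterization that follows from them.

**Assumption 2.1.** The set $\Pi$ is finite and rewards lie in $[0,1]$. All distributions $M(\pi)$ have densities with respect to one measure $\lambda$, which is either $\sigma$-finite or a counting measure.

The measure $\lambda$ is used only to justify a minimax exchange in the upper bound. Since the reward is part of the outcome,

$$
|f^M(p)-f^{\bar M}(p)|\le\sqrt{H_p(M,\bar M)}\qquad\text{for all }p\in\Delta(\Pi).\tag{1}
$$

### 2.1 Upper Bound

Following Chen et al. (2024), define the fractional covering number

$$
\mathsf N_\Delta=\min_{q\in\Delta(\Pi)}\max_{M\in\mathcal C}\frac1{q(\{\pi:g^M(\pi)\le\Delta\})}\le|\Pi| .
$$

**Theorem 2.1 (Main upper bound).** *Let $\Delta\ge0$, $\delta\in(0,1)$ and $L=\log(3J\mathsf N_\Delta/\delta)$. Against any adaptive adversary, Algorithm 1 below satisfies, with probability at least $1-\delta$,*

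$$
\mathbf{Reg}\le T\cdot\mathsf{sdec}_{4\sqrt{L/T}}+11\sqrt{TL}+T\Delta .
$$

One may always take $\Delta=0$ and replace $\mathsf N_0$ by $|\Pi|$. To describe the algorithm, define

$$
\psi_\gamma(\pi^\star;p,\bar M)=\sup_{M\in\mathcal C}\big\{f^M(\pi^\star)-f^M(p)-\gamma H_p(M,\bar M)\big\}\in[-1,1].
$$

Let $q_0$ attain $\mathsf N_\Delta$ and let $\Gamma=\{1,2,4,\dots,2^{J-1}\}$. We call the elements of $\mathcal E=\mathrm{supp}(q_0)\times\Gamma$ *experts*. Each round uses the following lemma.

**Lemma 2.2.** *Let $q\in\Delta(\mathcal E)$ have full support, and let $\varphi:\mathcal C\to\Delta(\Pi)$ be any map. There exist a finitely supported distribution $\nu$ on $\mathcal C$ and a measurable map $v:\Pi\times\mathcal Z\to(0,\infty)^{\mathcal E}$ with finite range such that the following holds. Everywhere, $\sum_eq(e)v_e^{-2}\le1$. Moreover, with $p=\mathbb E_{\bar M\sim\nu}\varphi(\bar M)$, every $e=(\pi^\star,\gamma)\in\mathcal E$ and $M\in\mathcal C$ satisfy*

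$$
\frac{f^M(\pi^\star)-f^M(p)-\mathbb E_{\bar M\sim\nu}\,\psi_\gamma(\pi^\star;\varphi(\bar M),\bar M)}{4\gamma}
+\mathbb E_{\pi\sim p,\,z\sim M(\pi)}[v_e(\pi,z)]\le1+\frac1{2T}.\tag{2}
$$

Thus, when the true regret against $\pi^\star$ exceeds what the response rule allows for, $v_e$ tends to be small. The update below then increases the weight of $e$, and a weight can only grow so far.

> **Algorithm 1 (Sequential Exploration-by-Optimization).**
> Put $\varepsilon=4\sqrt{L/T}$. Fix a response rule $\phi$ of length $T$ whose value is always at most $\mathsf{sdec}_\varepsilon+1/T$. Set $q_1=q_0\otimes\mathrm{Unif}(\Gamma)$. For $t=1,\dots,T$:
>
> 1. Apply Lemma 2.2 to $q_t$ and $\varphi=\phi_t(\bar M_{1:t-1},\cdot)$, obtaining $\nu_t,v_t,p_t$.
> 2. Play $\pi_t\sim p_t$ and observe $z_t$.
> 3. Set $q_{t+1}(e)\propto q_t(e)\,v_{t,e}(\pi_t,z_t)^{-2}$.
> 4. Independently draw $\bar M_t\sim\nu_t$.

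### 2.2 Lower Bound

**Theorem 2.3 (Main lower bound).** *Let $\underline\varepsilon=(5000\,J^2\sqrt T)^{-1}$. Then*

$$
\mathfrak M(\mathcal M,T)\ge\frac T{44}\cdot\mathsf{sdec}_{\underline\varepsilon}-\sqrt T .
$$

The bound concerns expected regret and applies to every algorithm. The adversaries in the proof are mildly adaptive. They follow a fixed sequence of mixtures up to a stopping time, and afterwards resample the models they have already played.

**Why sequences?** In a stationary environment, a decision that looks poor falls further behind in every round. The learner can therefore afford to test it less and less often. An adversary can instead keep many decisions tied for the lead and expose them to doubt one group at a time. Each group then needs its own tests. A sequence of references records this order, which a single mixture loses.

### 2.3 Characterization and Comparison to the Stochastic Setting

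The radii in Theorems 2.1 and 2.3 differ. However, the sequential DEC grows at most quadratically in its radius (Proposition 3.1), so no assumption is needed to compare the two bounds.

**Corollary 2.4.** *Let $\mathfrak S(T)=T\cdot\mathsf{sdec}_{1/\sqrt T}+\sqrt T$. For universal constants $c,C>0$,*

$$
\frac{c}{\log^4T}\,\mathfrak S(T)\ \le\ \mathfrak M(\mathcal M,T)+\sqrt T\ \le\ C\log(|\Pi|T)\,\mathfrak S(T).
$$

In particular, consider any sequence of problems with $\log|\Pi_T|=T^{o(1)}$ and any $\beta\ge1/2$. Regret $T^{\beta+o(1)}$ is achievable if and only if $\mathsf{sdec}_{1/\sqrt T}\le T^{\beta-1+o(1)}$. For such problems this identifies the exponent, whereas the learnability theorem of Foster et al. (2022) decides whether it is below one.

**Comparison to the stochastic setting.** The adversarial problem over $\mathcal M$ is at least as hard as the stochastic problem over $\mathcal C$, in which one mixture is used in all rounds. Proposition 4.2 shows that it can be polynomially harder even when $\log|\Pi|=O(\log T)$. Hence no lower bound built from stationary mixtures can replace Theorem 2.3.

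## 3 Connections Between Complexity Measures

We first record an offset form of the sequential DEC and two regularity properties.

**Proposition 3.1.** *Let $\varepsilon>0$, and let $k,n\ge1$ be integers.*

1. *For every response rule and sequence of references,*
$$
\mathsf{val}_\varepsilon(\phi,\bar M_{1:n})=\max_{\pi^\star}\inf_{\gamma\ge0}\Big\{\frac1n\sum_{s=1}^n\psi_\gamma(\pi^\star;p_s,\bar M_s)+\gamma\varepsilon^2\Big\}.
$$
2. $\mathsf{sdec}^n_\varepsilon\le\mathsf{sdec}^{kn}_\varepsilon$.
3. $\mathsf{sdec}_\varepsilon\le\mathsf{sdec}_{\sqrt k\,\varepsilon}\le k\cdot\mathsf{sdec}_\varepsilon$.

Part 1 shows where the improvement comes from. In $\mathsf{odec}$, one value of $\gamma$ is fixed in advance. In $\mathsf{sdec}$, it is chosen after the references and the comparator.

**Theorem 3.2.** *For every $\varepsilon>0$,*

$$
\mathsf{cdec}_\varepsilon\le\mathsf{sdec}_\varepsilon\le\mathsf{odec}_\varepsilon\le3\sqrt{\mathsf{sdec}_\varepsilon}.
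$$

The first two inequalities show that our theorems recover the earlier bounds, up to logarithmic factors and the additive terms. The third shows that the improvement over $\mathsf{odec}$ in per-round regret is at most quadratic. Proposition 4.1 attains this up to a logarithm.

To discuss localization we also need two comparisons of the kind developed by Foster et al. (2023).

**Lemma 3.3.** *For $\gamma,\alpha>0$, we have $\mathsf{dec}_\gamma\le\mathsf{cdec}_{1/\sqrt\gamma}$ and $\mathsf{dec}_{\gamma,\alpha}\le\mathsf{cdec}_{\sqrt{2\alpha/\gamma}}+\frac1{2\gamma}$.*

## 4 Examples

Both separations come from one family. Fix integers $B\ge1$ and $K\ge2$. The decisions are a default $0$ and the pairs $(j,a)\in[B]\times[K]$, where we call $j$ the *group*. The class $\mathcal M_{B,K}$ consists of deterministic models $M_{k,b}$, for $k\in[B]$ and $b\in\{0\}\cup[K]$. Under $M_{k,b}$, the observation is $k$, the default earns $1/2$, and

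$$
\text{decision }(j,a)\text{ earns}\quad
\begin{cases}1/2&\text{if }k<j,\\ 1&\text{if }(k,b)=(j,a),\\ 0&\text{otherwise.}\end{cases}
$$

### 4.1 Sparse Bandits

For $B=1$, this is a bandit with a known default and $K$ further arms, at most one of which pays in each round.

**Proposition 4.1.** *Let $\varepsilon\in(0,1]$. For $B=1$,*

$$
\mathsf{sdec}_\varepsilon\le5\varepsilon+32K\varepsilon^2\log(e/\varepsilon).
$$

*For every $B$, $\ \mathsf{odec}_\varepsilon\ge\min\{1/8,\ \varepsilon\sqrt{K/8}\}$.*

For $K\le T$, Theorem 2.1 gives regret $\tilde O(K+\sqrt T)$, while the bound of Foster et al. (2022) is $\Omega(\sqrt{KT})$. The former rate is known for sparse bandits through a specially designed regularizer (Bubeck et al., 2018). Here it follows from the general theorem.

### 4.2 Nested Groups

**Proposition 4.2.** *Let $2\le K\le T$ and $B=\lceil\sqrt{T/K}\rceil$, so that $|\Pi|\le2T+1$. Then:*

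1. *For every algorithm, some oblivious adversary forces $\mathbb E[\mathbf{Reg}]\ge\sqrt{KT}/16$.*
2. *For $\varepsilon\in(0,1]$, $\ \mathsf{cdec}_\varepsilon=O\big((\varepsilon+K\varepsilon^2)\log(e/\varepsilon)\big)$.*
3. *The stochastic problem over $\mathrm{co}(\mathcal M_{B,K})$ has minimax regret $\tilde O(K+\sqrt T)$.*

Taking $K=\lceil\sqrt T\rceil$ and $\varepsilon=1/\sqrt T$, and using Corollary 2.4 and Theorem 3.2, we obtain:

| Class | $T\cdot\mathsf{cdec}_\varepsilon$ | $T\cdot\mathsf{sdec}_\varepsilon$ and $\mathfrak M$ | $T\cdot\mathsf{odec}_\varepsilon$ |
|---|---|---|---|
| Sparse bandit | $\tilde O(T^{1/2})$ | $\tilde O(T^{1/2})$ | $\Omega(T^{3/4})$ |
| Nested groups | $\tilde O(T^{1/2})$ | $\tilde\Omega(T^{3/4})$ | $\Omega(T^{3/4})$ |

**The upper bound cannot be localized.** Consider the second row. By Lemma 3.3, $T\cdot\mathsf{dec}_{\gamma,\alpha}=\tilde O(\sqrt T)$ for all $\gamma\ge\sqrt T$ and $\alpha=\tilde O(\gamma/T)$, although the regret is $\Omega(T^{3/4})$. This answers the question of Foster et al. (2022, Section 2.2) negatively.

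The wider radius $\alpha=\tilde O(\gamma/T+\mathsf{dec}_\gamma+1/\gamma)$, of the type used by Foster et al. (2021), also fails. At $\gamma=T^{2/3}$, Lemma 3.3 and Proposition 4.2 give $\alpha=\tilde O(T^{-1/6})$, and then $T\cdot\mathsf{dec}_{\gamma,\alpha}+\gamma\log|\Pi|=\tilde O(T^{2/3})$.

## 5 Related Work

The closest works after Foster et al. (2022) are Chen et al. (2024) and Chen and Rakhlin (2025). They analyze Exploration-by-Optimization through the offset DEC, and pass to the constrained DEC under a *moderate decay* condition. Roughly, the condition asks that $\mathsf{cdec}_\varepsilon/\varepsilon$ be nonincreasing up to a constant. A profile such as $\varepsilon+K\varepsilon^2$ violates it for large $K$, and Proposition 4.2 shows that the condition cannot be dropped in the adversarial setting.

Hanneke and Wang (2026) characterize learnability of adversarial noisy bandits through the convex hull. Our separation concerns rates and is consistent with their result. Our passage from one reference to a sequence parallels the passage from classical to sequential complexities (Littlestone, 1988; Rakhlin et al., 2010).

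**Upper bounds.** Exploration-by-Optimization is due to Lattimore and Szepesvári (2020) and Lattimore and György (2021). The square-root reweighting in Lemma 2.2 and its link to Hellinger distance come from Foster et al. (2022). The fractional covering prior comes from Chen et al. (2024). Pairing experts with learning rates is familiar from full-information learning (Koolen and van Erven, 2015). The new step is to couple these tools to an arbitrary history-dependent response rule.

**Lower bounds.** Averaging an algorithm's decisions under a reference model is the basic DEC argument of Foster et al. (2021). Truncation and stopping arguments appear in Foster et al. (2023) and Glasgow and Rakhlin (2023). Lemma A.2 is a form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024). These DEC lower bounds use stationary models, whose regret increments are nonnegative. Our random subsequence argument handles signed increments, and borrows its dyadic decomposition from the Rademacher–Menshov inequality. Lattimore (2022) characterizes the exponent of $T$ in partial monitoring, including hidden rewards, at the cost of factors polynomial in $|\Pi|$.

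**Examples.** Foster et al. (2023) showed that the offset DEC can be loose in the stochastic setting. The nested class combines the threshold structure of Littlestone (1988) with a hidden-label construction like that of Erez et al. (2024), whose instance is already hard for i.i.d. data. Our calculations use inverse gap weighting (Abe and Long, 1999).

## 6 Discussion

The sequential DEC determines adversarial minimax regret up to logarithmic factors and a $\sqrt T$ term. The offset, localized and constrained coefficients of the convex hull do not.

Some gaps remain. As in earlier work, the upper bound has a factor $\log\mathsf N_\Delta\le\log|\Pi|$ that the lower bound lacks, and this matters for exponentially large decision spaces. Our results do not resolve rates below $\sqrt T$, and the algorithm is not claimed to be efficient. The lower bound uses observed rewards and one adaptive stopping time. We leave open the corresponding characterizations for hidden rewards and for expected regret against oblivious adversaries.

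## A Technical Tools

### A.1 Minimax Theorem

**Lemma A.1 (Fan, 1953).** *Let $X$ be a compact Hausdorff space and $Y$ a convex set. Let $F:X\times Y\to\mathbb R$ be continuous in $x$ and affine in $y$. Suppose that for all $x_1,x_2\in X$ and $\theta\in[0,1]$, some $x\in X$ satisfies $F(x,\cdot)\le\theta F(x_1,\cdot)+(1-\theta)F(x_2,\cdot)$. Then $\min_x\sup_yF=\sup_y\min_xF$.*

### A.2 Change of Measure

**Lemma A.2.** *Let $\mathbb P$ and $\mathbb Q$ be the laws of one algorithm run against fixed sequences $M_{1:m}$ and $\bar M_{1:m}$. Let $\zeta\le m$ be a stopping time, and put $h_t=\mathbf 1\{t\le\zeta\}\,D^2_{\mathsf H}(M_t(\pi_t),\bar M_t(\pi_t))$. Then*

$$
\mathbb P\Big(\sum_th_t\ge1\Big)\le12\,\mathbb E_{\mathbb Q}\sum_th_t .
$$

**Proof.** Let $\kappa=\mathbb E_{\mathbb Q}\sum_th_t$. We may let both processes use $\bar M_t$ after $\zeta$, since this does not affect $\sum_th_t$. Let $\mathbb E$ refer to the process that draws each outcome from the average of the two conditional laws. Let $P_t,Q_t$ be the densities of the first $t$ rounds with respect to this process. Then

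$$
\mathbb E\big[\sqrt{P_tQ_t}\mid\text{past},\pi_t\big]=\sqrt{P_{t-1}Q_{t-1}}\,(1-h_t/2).
$$

Let $\eta$ be the first $t$ with $P_t>4Q_t$, or $m$ if there is none. Telescoping gives

$$
\mathbb E\big(\sqrt{P_\eta}-\sqrt{Q_\eta}\big)^2=\mathbb E\sum_{t\le\eta}\sqrt{P_{t-1}Q_{t-1}}\,h_t\le2\,\mathbb E\sum_tQ_{t-1}h_t=2\kappa .
$$

On $A=\{P_\eta>4Q_\eta\}$, the integrand on the left is at least $P_\eta/4$. Hence $\mathbb P(A)\le8\kappa$. Off $A$ we have $P_m\le4Q_m$, so Markov's inequality gives $\mathbb P(\sum_th_t\ge1,\ A^c)\le4\kappa$. ∎

### A.3 Random Subsequences

A sequence with a positive total may first fall far below zero. The next lemma finds a subsequence whose fall is comparable to its total, without looking at the sequence.

**Lemma A.3.** *There is a random set $S\subseteq[T]$, whose law depends only on $T$, with the following property. Let $R\ge\sqrt T$, and let $u\in[-1,1]^T$ satisfy $\sum_tu_t\ge40R$. Put $X_t=\sum_{s\le t,\,s\in S}u_s$. With probability at least $1/(16J^2)$,*

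$$
X_T\ge6R\qquad\text{and}\qquad\min_tX_t\ge-500JR .
$$

**Proof.** Draw $j$ and $k$ independently and uniformly from $\{0,\dots,J-1\}$. Divide $[T]$ into consecutive blocks of length $2^j$, the last possibly shorter. Give each block $I$ an independent uniform sign $\xi_I$. Include each element of each positive block in $S$ independently with probability $\theta=2^{-k}$.

Write $U_t=\sum_{s\le t}u_s$ and $u(I)=\sum_{s\in I}u_s$. Let $V_j^2=\sum_Iu(I)^2$, where the sum runs over blocks at scale $j$, and let $V=\max_jV_j$. The coarsest scale has one block, so $40R\le V\le T$. By binary expansion, each prefix is a disjoint union of at most $J$ blocks of various scales. Thus $|U_t|\le JV$ for all $t$.

With probability at least $J^{-2}$, we draw $j$ with $V_j=V$ and $k$ with $\theta V\in[40R,80R)$. Condition on such a pair. Let $W_i$ be the sum of $\xi_Iu(I)$ over the first $i$ blocks, and let $W$ be the full sum. We use three estimates.

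- $W$ is symmetric, $\mathbb EW^2=V^2$ and $\mathbb EW^4\le3V^4$. The Paley–Zygmund inequality gives $\Pr(W\ge V/2)\ge3/32$.
- Kolmogorov's inequality gives $\Pr(\max_i|W_i|>8V)\le1/64$.
- Given $\xi$, the increments of $X$ are independent, with total variance at most $T/4$. Kolmogorov's inequality gives $\Pr(\max_t|X_t-\mathbb E[X_t\mid\xi]|>4R)\le1/64$.

With probability at least $1/16$, the first event occurs and the other two do not. Assume this. If $I(s)$ denotes the block containing $s$, then

$$
\mathbb E[X_t\mid\xi]=\frac\theta2\Big(U_t+\sum_{s\le t}\xi_{I(s)}u_s\Big).
$$

At $t=T$, this is at least $\theta V/4\ge10R$, so $X_T\ge6R$.

For general $t$, the inner sum equals some $W_i$ plus the contribution of an incomplete block. That contribution is a signed difference of two prefix sums, so its absolute value is at most $2JV$. Therefore

$$
X_t\ge-\tfrac\theta2(3J+8)V-4R\ge-(120J+324)R\ge-500JR.\qquad∎
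$$

## B Structural Results

**Proof of Proposition 3.1.** *Part 1.* Fix $\pi^\star$. For $x\ge0$, let $\omega(x)$ be the supremum of the average regret against $\pi^\star$ over sequences with $\frac1n\sum_sH_{p_s}(M_s,\bar M_s)\le x$. For every $\gamma\ge0$, the definition of $\psi_\gamma$ gives

$$
\omega(\varepsilon^2)\le\frac1n\sum_s\psi_\gamma(\pi^\star;p_s,\bar M_s)+\gamma\varepsilon^2 .
$$

The objective is affine, and both the constraint and $\mathcal C^n$ are convex. So $\omega$ is finite, nondecreasing and concave, and it has a supergradient $\gamma_0\ge0$ at $\varepsilon^2>0$. A sequence with average regret $y$ and average Hellinger term $x$ satisfies

$$
y-\gamma_0x\le\omega(x)-\gamma_0x\le\omega(\varepsilon^2)-\gamma_0\varepsilon^2 .
$$

Taking the supremum over sequences gives the reverse inequality at $\gamma_0$.

*Part 2.* Given a rule of length $kn$, feed it each reference $k$ times and return the average of its $k$ responses. Regret and $H_p$ are affine in $p$. Repeating each model of an alternative $k$ times therefore preserves both its feasibility and its average regret.

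*Part 3.* The first inequality is immediate. For the second, take a rule of length $kn$ and keep its first $n$ maps. Consider references $\bar M_{1:n}$ and a $\sqrt k\varepsilon$-feasible alternative $(\pi^\star,M_{1:n})$. Let $\hat M=\frac1n\sum_sM_s$. Replacing $\pi^\star$ by $\pi_{\hat M}$ cannot decrease the regret.

Append $(k-1)n$ copies of $\hat M$ to both sequences. The new steps have zero Hellinger term and nonnegative regret against $\pi_{\hat M}$. The extended alternative is thus $\varepsilon$-feasible, and its average regret is at least $1/k$ times the original. Hence $\mathsf{sdec}^n_{\sqrt k\varepsilon}\le k\cdot\mathsf{sdec}^{kn}_\varepsilon$. ∎

**Proof of Lemma 3.3.** Fix $\bar M$, a radius $\varepsilon$, and a number $d>\mathsf{cdec}_\varepsilon\ge0$. Choose $p$ such that $g^M(p)\le d$ whenever $H_p(M,\bar M)\le\varepsilon^2$. In particular, $g^{\bar M}(p)\le d$. It remains to treat models with $H:=H_p(M,\bar M)>\varepsilon^2$.

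If $\varepsilon^2=1/\gamma$, then $g^M(p)-\gamma H\le0$. If $\varepsilon^2=2\alpha/\gamma$ and $f^M_\star\le f^{\bar M}_\star+\alpha$, then (1) gives

$$
g^M(p)\le\alpha+d+\sqrt H\le d+\frac1{2\gamma}+\gamma H .
$$

Let $d\downarrow\mathsf{cdec}_\varepsilon$. ∎

**Proof of Theorem 3.2.** The first inequality is the case $n=1$ of the definition.

For the second, fix $\gamma$ and $d>\mathsf{dec}_\gamma$. Respond to each $\bar M_s$ with a distribution $p_s$ satisfying $\max_{\pi^\star}\psi_\gamma(\pi^\star;p_s,\bar M_s)\le d$. By Proposition 3.1, the value is at most $d+\gamma\varepsilon^2$.

For the third, let $x=\mathsf{sdec}_\varepsilon\in[0,1]$ and $\gamma=1/(k\varepsilon^2)$. Lemma 3.3 and Proposition 3.1 give $\mathsf{dec}_\gamma+\gamma\varepsilon^2\le kx+1/k$. Take $k=\lceil x^{-1/2}\rceil$, or let $k\to\infty$ if $x=0$. ∎

## C Proofs for Main Results

### C.1 Proof of Lemma 2.2

**A compact game.** Let $\tau=1/(6T)$ and

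$$
\mathcal X=\Big\{x\in(0,\tau^{-1/2}]^{\mathcal E}:\sum_eq(e)x_e^{-2}\le1\Big\}.
$$

This set is convex. It is compact because its points satisfy $x_e\ge\sqrt{q(e)}$.

Let $\mathcal V$ be the set of measurable maps $\Pi\times\mathcal Z\to\mathcal X$, viewed in $L^\infty(\lambda)^{\Pi\times\mathcal E}$. It is bounded. It is also weak-\* closed, since $\mathcal X$ is a countable intersection of closed half-spaces. Hence $\mathcal V$ is weak-\* compact.

Let $\mathcal K\subseteq\Delta(\Pi)\times[-1,1]^{\mathcal E}$ be the closed convex hull of the points

$$
\Big(\varphi(\bar M),\ \big(\psi_\gamma(\pi^\star;\varphi(\bar M),\bar M)\big)_{(\pi^\star,\gamma)\in\mathcal E}\Big),\qquad\bar M\in\mathcal C.\tag{3}
$$

For $(p,y)\in\mathcal K$, $v\in\mathcal V$, and a finitely supported law $\mu$ of $(e,M)\in\mathcal E\times\mathcal C$, where $e=(\pi^\star,\gamma)$, define

$$
F(p,y,v;\mu)=\mathbb E_\mu\Big[\frac{f^M(\pi^\star)-f^M(p)-y_e}{4\gamma}+\sum_\pi p(\pi)\,\mathbb E_{z\sim M(\pi)}v_e(\pi,z)\Big].
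$$

This function is continuous in $(p,y,v)$ and affine in $\mu$. To mix two triples with weights $\theta$ and $1-\theta$, mix $(p,y)$ linearly. At each $\pi$, average the two maps $v$ with weights proportional to $\theta p_1(\pi)$ and $(1-\theta)p_2(\pi)$, choosing either map if both weights vanish. The resulting value of $F$ is exactly the mixture of the two values. So Lemma A.1 applies.

**Responding to a prior.** Fix $\mu$. Let $\mu_e$ be its marginal on experts, $\bar M=\mathbb E_\mu M$, and $M_e=\mathbb E_\mu[M\mid e]$. Set $M_e=\bar M$ when $\mu_e=0$. Choose $(p,y)$ to be the point (3) for $\bar M$. By the definition of $\psi_\gamma$, the first term of $F$ is at most $\frac14\sum_e\mu_eH_p(M_e,\bar M)$.

Fix $\pi$, and let $m_e,\bar m$ be the densities of $M_e(\pi),\bar M(\pi)$. Where $\bar m>0$, set

$$
v_e=\Big(\frac{q(e)}{(1-\tau)\mu_em_e/\bar m+\tau q(e)}\Big)^{1/2},
$$

and set $v_e=1$ elsewhere. This vector lies in $\mathcal X$. Put $h_e=D^2_{\mathsf H}(M_e(\pi),\bar M(\pi))$, so that $\int\sqrt{m_e\bar m}\,d\lambda=1-h_e/2\in[0,1]$. Then

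$$
\begin{aligned}
\sum_e\mu_e\int m_ev_e\,d\lambda
&\le(1-\tau)^{-1/2}\sum_e\sqrt{q(e)\mu_e}\,(1-h_e/2)\\
&\le(1+\tau)\Big(\sum_e\mu_e(1-h_e/2)\Big)^{1/2}
\le1+\tau-\frac14\sum_e\mu_eh_e .
\end{aligned}
$$

The second step uses Cauchy–Schwarz, and the third uses $\sqrt{1-x}\le1-x/2$. Averaging over $\pi\sim p$ cancels the Hellinger terms and gives $F\le1+\tau$.

**Conclusion.** By Lemma A.1, a single triple satisfies $F\le1+\tau$ for all $\mu$, including point masses. Since $v$ is bounded, we can replace $(p,y)$ by a finite convex combination of the points (3) while increasing $F$ by at most $\tau$, uniformly in $\mu$. The coefficients of this combination define $\nu$.

Finally, round each coordinate of $v$ up to a multiple of $\tau$. This preserves $\sum_eq(e)v_e^{-2}\le1$ and costs at most another $\tau$. Since $3\tau=1/(2T)$, inequality (2) follows. ∎

### C.2 Proof of Theorem 2.1

Each $\nu_t$ has finite support and each $v_t$ has finite range. The algorithm therefore has finitely many internal states and is measurable. We have $L\ge1$, and we may assume $L\le T$ because $\mathbf{Reg}\le T$.

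For $e=(\pi^\star,\gamma)$, define

$$
V_t(e)=v_{t,e}(\pi_t,z_t),\qquad Y_t(e)=\psi_\gamma\big(\pi^\star;\phi_t(\bar M_{1:t}),\bar M_t\big).
$$

We use the second notation for all $\gamma\ge0$. Let $\bar V_t(e)$ and $\bar Y_t(e)$ be the conditional means given the past and $M_t$. Consider the inequalities

$$
\prod_tV_t(e)^{-2}\le e^L,\qquad
\prod_t\frac{V_t(e)}{\bar V_t(e)}\le e^L,\qquad
\sum_t\bar Y_t(e)\le\sum_tY_t(e)+\sqrt{2TL}.\tag{4}
$$

**Most comparators satisfy (4).** Every normalizing constant in the weight update is at most one, so $\sum_eq_1(e)\prod_tV_t(e)^{-2}\le1$. The experts violating the first inequality thus have $q_1$-mass at most $e^{-L}$. For each expert, the second inequality fails with probability at most $e^{-L}$, because the product has mean one. The third fails with probability at most $e^{-L}$ by the Azuma–Hoeffding inequality.

Call $\pi^\star\in\mathrm{supp}(q_0)$ *good* if (4) holds for $(\pi^\star,\gamma)$ for every $\gamma\in\Gamma$. The expected $q_0$-mass of the remaining decisions is at most $3Je^{-L}=\delta/\mathsf N_\Delta$. With probability at least $1-\delta$, this mass is less than $1/\mathsf N_\Delta$. In that event, some good $\pi^\star$ is $\Delta$-optimal for $\frac1T\sum_tM_t\in\mathcal C$. Writing $\mathbf{Reg}(\pi^\star)$ for the regret against this decision, we have $\mathbf{Reg}\le\mathbf{Reg}(\pi^\star)+T\Delta$.

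**Regret against a good comparator.** For $e=(\pi^\star,\gamma)$ with $\gamma\in\Gamma$, the first two inequalities in (4) give

$$
\sum_t(1-\bar V_t(e))\le-\sum_t\log\bar V_t(e)\le\tfrac32L .
$$

Summing (2) over rounds and using the third inequality yields

$$
\mathbf{Reg}(\pi^\star)\le\sum_t\bar Y_t(e)+4\gamma\big(\tfrac32L+\tfrac12\big)\le\sum_tY_t(e)+8\gamma L+\sqrt{2TL}.
$$

For each $\gamma\in[0,T]$, the grid $\Gamma$ has a point in $[\gamma,2\gamma+1]$. Since $\psi_\gamma$ is nonincreasing in $\gamma$,

$$
\mathbf{Reg}(\pi^\star)\le\sum_tY_t(\pi^\star,\gamma)+16\gamma L+8L+\sqrt{2TL}.
$$

This also holds for $\gamma>T$, where the right side exceeds $T$. Take the infimum over $\gamma\ge0$, and recall that $T\varepsilon^2=16L$. By Proposition 3.1 and the choice of $\phi$,

$$
\mathbf{Reg}(\pi^\star)\le T\cdot\mathsf{sdec}_\varepsilon+1+8L+\sqrt{2TL}\le T\cdot\mathsf{sdec}_\varepsilon+11\sqrt{TL}.\qquad∎
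$$

### C.3 Proof of Theorem 2.3

Fix an algorithm with worst-case expected regret $R_0$. Stationary adversaries show that $R_0\ge0$. Put

$$
R=R_0+\sqrt T,\qquad D=500JR .
$$

We construct response rules whose value at radius $\underline\varepsilon$ is at most $44R/T$.

**Step 1: Stopping the game.** We claim that if the algorithm is run against $M_{1:m}\in\mathcal C^m$ with $m\le T$, then for every $\pi^\star$ and every stopping time $1\le\sigma\le m$ of the observed history,

$$
\mathbb E\sum_{t\le\sigma}\big[f^{M_t}(\pi^\star)-f^{M_t}(\pi_t)\big]\le R_0.\tag{5}
$$

Up to time $\sigma$, let the adversary draw a component $M'_t\in\mathcal M$ of the mixture $M_t$, using fresh randomness. The observed history then has the required law. After $\sigma$, let it draw $M'_t$ uniformly from $M'_1,\dots,M'_\sigma$.

Let $\hat\pi$ maximize $\sum_{t\le\sigma}f^{M'_t}$. Each round after $\sigma$ has nonnegative conditional expected regret against $\hat\pi$. Over the first $\sigma$ rounds, regret against $\hat\pi$ is at least regret against $\pi^\star$. Therefore

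$$
R_0\ge\mathbb E\sum_{t\le\sigma}\big[f^{M'_t}(\pi^\star)-f^{M'_t}(p_t)\big].
$$

The event $\{t\le\sigma\}$ is determined before round $t$, so the right side equals the left side of (5).

**Step 2: Detecting alternatives with shallow dips.** Fix references $\bar M_{1:m}$ with $m\le T$, and let $\mathbb Q$ be the law of the algorithm run against them. Define

$$
C_t=\sum_{s\le t}g^{\bar M_s}(\pi_s),\qquad\rho_t(\pi)=\mathbb Q(\pi_t=\pi,\ C_{t-1}<2D).
$$

The sub-probability vector $\rho_t$ depends only on $\bar M_{1:t-1}$. Each increment of $C_t$ lies in $[0,1]$, so

$$
\sum_tg^{\bar M_t}(\rho_t)\le2D+1\le3D.\tag{6}
$$

For an alternative $(\pi^\star,M_{1:m})$, let $U_t=\sum_{s\le t}[f^{M_s}(\pi^\star)-f^{\bar M_s}_\star]$. We claim that

$$
U_m\ge6R\ \text{ and }\ \min_tU_t\ge-D\quad\Longrightarrow\quad\sum_tH_{\rho_t}(M_t,\bar M_t)\ge\frac R{6D}.\tag{7}
$$

Let $\zeta$ be the first $t$ with $C_t\ge2D$, or $m$ if there is none. Define $\mathbb P$ and $h_t$ as in Lemma A.2. The sum on the right of (7) is then $\mathbb E_{\mathbb Q}\sum_th_t$. Let $E=\{\sum_th_t\ge1\}$. Let $\sigma$ be the first $t$ with $\sum_{s\le t}h_s\ge1$, or $\zeta$ if there is none.

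Since $h_t\le2$, we have $\sum_{t\le\sigma}h_t\le3$. By (1) and Cauchy–Schwarz,

$$
\sum_{t\le\sigma}\big[f^{M_t}(\pi^\star)-f^{M_t}(\pi_t)\big]\ge U_\sigma+C_\sigma-\sqrt{3T}.
$$

We always have $U_\sigma+C_\sigma\ge-D$. Off $E$ we have $\sigma=\zeta$, so either $C_\sigma\ge2D$ or $\sigma=m$. In both cases $U_\sigma+C_\sigma\ge6R$, because $D\ge6R$. Now (5) gives

$$
R_0\ge6R-2D\,\mathbb P(E)-\sqrt{3T}.
$$

Since $R_0+\sqrt{3T}\le2R$, it follows that $\mathbb P(E)\ge2R/D$. Lemma A.2 then proves (7).

**Step 3: Removing the condition on dips.** Fix references $\bar N_{1:T}\in\mathcal C^T$. For $S\subseteq[T]$, apply Step 2 to the subsequence $(\bar N_t)_{t\in S}$. Denote the resulting vectors by $(\rho^S_t)_{t\in S}$, and set $\rho^S_t=0$ for $t\notin S$. With $S$ distributed as in Lemma A.3, define

$$
\bar\rho_t=\frac RD\,\mathbb E_S[\rho^S_t].
$$

This is a sub-probability vector that depends only on $\bar N_{1:t-1}$. By (6),

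$$
\sum_tg^{\bar N_t}(\bar\rho_t)\le3R.\tag{8}
$$

For an alternative $(\pi^\star,N_{1:T})$, let $u_t=f^{N_t}(\pi^\star)-f^{\bar N_t}_\star$. If $\sum_tu_t\ge40R$, Lemma A.3 shows that the subsequence indexed by $S$ satisfies the hypothesis of (7) with probability at least $1/(16J^2)$. Hence

$$
\sum_tu_t\ge40R\quad\Longrightarrow\quad
\sum_tH_{\bar\rho_t}(N_t,\bar N_t)\ge\frac RD\cdot\frac1{16J^2}\cdot\frac R{6D}=\frac1{2.4\cdot10^7J^4}>T\underline\varepsilon^2.\tag{9}
$$

**Step 4: The response rule.** By part 2 of Proposition 3.1, it suffices to treat lengths $n=kT$. Divide the steps into $T$ consecutive blocks of length $k$, and let $\bar N_t$ be the average reference in block $t$. At a step $s$ in block $t$, respond with

$$
p_s=\bar\rho_t+(1-\|\bar\rho_t\|_1)\,\delta_{\pi_{\bar M_s}}.
$$

This is a valid rule, because $\bar\rho_t$ depends only on earlier blocks.

Let $(\pi^\star,M_{1:n})$ be $\underline\varepsilon$-feasible, and let $N_t$ be its average model in block $t$. Joint convexity and $p_s\ge\bar\rho_t$ imply

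$$
\sum_tH_{\bar\rho_t}(N_t,\bar N_t)\le\frac1k\sum_sH_{p_s}(M_s,\bar M_s)\le T\underline\varepsilon^2 .
$$

By (9), $\sum_tu_t<40R$.

An average of maxima is at least the maximum of the average. Thus the average of $f^{\bar M_s}(p_s)$ over block $t$ is at least $f^{\bar N_t}_\star-g^{\bar N_t}(\bar\rho_t)$. Using (1), Cauchy–Schwarz and (8), we conclude that

$$
\frac1k\sum_s\big[f^{M_s}(\pi^\star)-f^{M_s}(p_s)\big]\le\sum_tu_t+\sum_tg^{\bar N_t}(\bar\rho_t)+T\underline\varepsilon\le44R .
$$

So $T\cdot\mathsf{sdec}_{\underline\varepsilon}\le44(R_0+\sqrt T)$. Taking the infimum over algorithms completes the proof. ∎

### C.4 Proof of Corollary 2.4

For the lower bound, combine Theorem 2.3 with part 3 of Proposition 3.1 at $k=5000^2J^4$. For the upper bound, apply Theorem 2.1 with $\Delta=0$ and $\delta=1/T$. The failure event contributes at most $1$ to the expected regret. Then apply part 3 of Proposition 3.1 with $k=\lceil16L\rceil=O(\log(|\Pi|T))$. ∎

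## D Proofs for Examples

At a given step, call $g^{\bar M_s}(p_s)$ the *cost* and $f^{M_s}(\pi^\star)-f^{\bar M_s}_\star$ the *gain*. By (1), every $\varepsilon$-feasible alternative satisfies

$$
\text{average regret}\le\text{average gain}+\text{average cost}+\varepsilon.\tag{10}
$$

Also, (1) and the inequality $x\le y+x^2/(4y)$, applied with $y=g^{\bar M}(\pi)+\varepsilon$, give

$$
f^M(\pi)-f^{\bar M}_\star\le\varepsilon+\frac{D^2_{\mathsf H}(M(\pi),\bar M(\pi))}{4(g^{\bar M}(\pi)+\varepsilon)}.\tag{11}
$$

### D.1 Proof of Proposition 4.1

**Sequential DEC.** Let $B=1$ and write $a$ for $(1,a)$. Fix a length $n$, and put $A=16n\varepsilon^2$ and $n_0=2KA$. Call arm $a$ *low* at step $s$ if $f^{\bar M_s}(a)<1/4$, and *high* otherwise. The $K$ means sum to at most one, so at most four arms are high. Let $\ell_s(a)$ count the steps up to and including $s$ at which $a$ is low.

Give each low arm mass $A/\max\{\ell_s(a),n_0\}$, and each high arm mass $\varepsilon/(8(\varepsilon+g^{\bar M_s}(a)))$. Each of the two totals is at most $1/2$. Put the remaining mass on $\pi_{\bar M_s}$.

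High arms cost at most $\varepsilon/2$ per step. The total cost of low arms is at most

$$
KA\int_0^n\frac{dx}{\max\{x,n_0\}}\le KA\big(1+2\log(1/\varepsilon)\big).
$$

Now consider a feasible alternative. If its comparator is the default, every gain is nonpositive. Suppose its comparator is arm $a$. By (11) and feasibility, the steps at which $a$ is high have total gain at most $n\varepsilon+(2/\varepsilon)n\varepsilon^2=3n\varepsilon$.

Let $\ell=\ell_n(a)$ and $\ell'=\max\{\ell,n_0\}$. At each low step, $a$ has mass at least $A/\ell'$. Feasibility gives

$$
\sum_{s\text{ low}}\big(f^{M_s}(a)-f^{\bar M_s}(a)\big)^2\le\ell'/16 .
$$

At these steps the reference gap of $a$ is at least $1/4$. By Cauchy–Schwarz, their total gain is at most $(\ell'-\ell)/4\le KA/2$. Substituting these bounds into (10) proves the claim.

**Offset DEC.** For any $B$, take the reference $M_{B,0}$. Let $p$ put mass $y$ outside the default. Choosing $M=M_{B,0}$ gives value $y/2$. Some $a$ has $p(B,a)\le y/K\le1/2$, and choosing $M=M_{B,a}$ gives value at least $1/4-2\gamma y/K$.

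Comparing $y$ with $K/(16\gamma)$ shows that $\mathsf{dec}_\gamma\ge\min\{1/8,K/(32\gamma)\}$. Add $\gamma\varepsilon^2$ and minimize over $\gamma$. ∎

### D.2 Proof of Proposition 4.2

**Part 1.** Divide the rounds into $B$ phases, each of length at least $\ell=\lfloor T/B\rfloor\ge\sqrt{KT}/4$. The *null sequence* plays $M_{k,0}$ in phase $k$. The default is optimal in every round of this sequence, and each play of group $k$ during phase $k$ costs $1/2$. If the expected number of such plays, over all phases, is at least $BK/2$, the expected regret is at least $\sqrt{KT}/4$.

Otherwise, some $(k,a)$ is played during phase $k$ with probability less than $1/2$. Consider the sequence that agrees with the null before phase $k$ and plays $M_{k,a}$ from then on. The decision $(k,a)$ is optimal in every round of this sequence. The feedback agrees with the null until $(k,a)$ is played in phase $k$ or that phase ends. So with probability at least $1/2$, the learner misses $(k,a)$ throughout the phase. Its expected regret is at least $\ell/4\ge\sqrt{KT}/16$.

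**The convex hull.** Identify a mixture with a distribution $\mu$ on pairs $(k,b)$. Let $c_j=\mu(k=j)$ and $w_j=\mu(k\ge j)$. Decision $(j,a)$ earns reward $1$ with probability $\mu_{j,a}$, and

$$
f^\mu(j,a)=\tfrac12+\mu_{j,a}-\tfrac12w_j,\qquad\sum_a\mu_{j,a}\le c_j\le w_j .
$$

Call group $j$ *prominent* if $c_j\ge w_j/8>0$. Such a group has $w_{j+1}\le\frac78w_j$. Hence, for $x\in(0,1]$, at most $1+8\log(1/x)$ prominent groups have $w_j\ge x$. Within a prominent group, call $(j,a)$ *high* if $\mu_{j,a}\ge w_j/8$, and *low* otherwise. Each prominent group has at most eight high decisions.

**Part 2.** Fix a reference $\bar\mu$, and apply these terms to it. Put

$$
m=1+8\log(1/\varepsilon),\qquad\eta=\varepsilon+16mK\varepsilon^2,\qquad G=f^{\bar\mu}_\star-\tfrac12\ge0 .
$$

Let $\mathcal A$ be the set of prominent groups with $\bar w_j\ge\max\{\eta,G\}$, so that $|\mathcal A|\le m$. In these groups, give each low decision mass $8\varepsilon^2/\bar w_j$, and each high decision mass $\varepsilon/(16m(\varepsilon+g^{\bar\mu}(j,a)))$. Each of the two totals is at most $1/2$. Put the remaining mass on $\pi_{\bar\mu}$.

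A low decision in these groups has gap at most $G+\bar w_j/2\le\frac32\bar w_j$. The cost is therefore at most $12mK\varepsilon^2+\varepsilon/2$.

Let $\mu$ be feasible. Every decision reveals $k$, so $|c_j-\bar c_j|\le\varepsilon$ and $|w_j-\bar w_j|\le\varepsilon$. The default has nonpositive gain. For a comparator $(j,a)$ there are four cases.

- If $\bar w_j<\max\{\eta,G\}$, the gain is at most $w_j/2-G\le\eta+\varepsilon$.
- If $j$ is not prominent, the gain is at most $c_j-w_j/2\le\frac32\varepsilon$.
- If $j\in\mathcal A$ and $(j,a)$ is high, (11) bounds the gain by $(1+4m)\varepsilon$.
- If $j\in\mathcal A$ and $(j,a)$ is low, feasibility and data processing for the event $\{r=1\}$ give $(\sqrt{\mu_{j,a}}-\sqrt{\bar\mu_{j,a}})^2\le\bar w_j/8$. Thus $\mu_{j,a}\le\bar w_j/2$, and the gain is at most $\varepsilon/2$.

Now apply (10) with $n=1$.

**Part 3.** Let $\mu$ be the true mixture. The terms prominent, high and low now refer to $\mu$. Estimate $c_j$ and $w_j$ from all past observations, and estimate $\mu_{j,a}$ from past plays of $(j,a)$.

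For an empirical mean $\hat x$ of $N$ Bernoulli$(x)$ variables, the Chernoff bound and $D_{\mathsf{KL}}\ge D^2_{\mathsf H}$ give

$$
\Pr\big(|\sqrt{\hat x}-\sqrt x|\ge y\big)\le2e^{-Ny^2}.
$$

Let $\beta_N=C\sqrt{\log T/N}$ for a large constant $C$. A union bound gives confidence sets with the following properties, with probability at least $1-1/T$. They always contain $\mu$, and each member $\mu'$ of the set at round $t$ satisfies

$$
|c'_j-c_j|\le\beta_t,\qquad|w'_j-w_j|\le\beta_t,\qquad\big|\sqrt{\mu'_{j,a}}-\sqrt{\mu_{j,a}}\big|\le\beta_N,
$$

where $N-1$ is the number of earlier plays of $(j,a)$. Work on this event.

In each round, maximize $f^{\mu'}(\pi)$ over decisions and members of the confidence set, and play the maximizing decision. A round in which the default is played has zero regret. If $(j,a)$ is played, then $f^{\mu'}(j,a)\ge1/2$, so $c'_j\ge\mu'_{j,a}\ge w'_j/2$. By optimism, the regret in that round is at most

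$$
\mu'_{j,a}-\mu_{j,a}+\beta_t/2\le\min\{w_j+2\beta_t,\ 3\beta_N\}.
$$

Rounds with $w_j\le8\beta_t$ contribute $O(\sqrt{T\log T})$ in total. In every other round, $\mu'_{j,a}\ge\frac7{16}w_j$, $c_j\ge w_j/8$ and $w_j\ge1/T$. These rounds therefore involve only $O(\log T)$ groups, all prominent.

The $O(\log T)$ high decisions in these groups contribute $O(\sqrt T\log T)$, by summing $3\beta_N$. A low decision can be played in such a round only if $\beta_N\ge(\sqrt{7/16}-\sqrt{1/8})\sqrt{w_j}$. This allows $O(\log T/w_j)$ plays, each with regret at most $2w_j$. Low decisions thus contribute $O(K\log^2T)$. The failure event adds at most $1$ to the expected regret. ∎
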